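\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\begin{document}

\title{Optimal Encoding for Point Process Observations under a Spike Budget: Diffusions of Effective Dimension at Least Seven}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When the total firing rate of a sensor population depends on the state, the absence of spikes carries information. We ask whether an encoder with a given mean spike rate $r$ can use this information to lower the filtering error. We allow any number of conditionally Poisson sensors, with arbitrary tuning functions that do not adapt to past spikes, and we assume exact Bayesian decoding. For a Brownian state whose noise covariance $a$ satisfies $\mathrm{tr}\,a\ge7\|a\|$, we prove that the infimum of the long-run mean square error is exactly $\mathrm{tr}\,a/r$. Uniform populations of narrow Gaussian sensors approach it. For a smooth, uniformly elliptic stationary diffusion satisfying the same condition at every point, the optimal error is asymptotic to $(\E\sqrt{\mathrm{tr}\,a(X)})^2/r$ as $r\to\infty$. For an isotropic Brownian state in fewer than seven dimensions, we show that a small sinusoidal modulation of the total rate increases the error, but global optimality remains open.
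\end{abstract}

\section{Introduction}

The accuracy with which a changing state can be tracked depends both on the filter and on the sensors that supply it. In sensory systems the observations are spikes, emitted at rates set by the tuning functions of the cells. Choosing these functions is called \emph{encoding}, and inferring the state from the spikes is called \emph{decoding}. The optimal decoder has long been known \cite{Snyder}, but it is in general infinite-dimensional. This makes the error of a given encoder hard to evaluate, and harder to minimize.

Studies of optimal encoding have therefore either replaced the error by Fisher information \cite{Harper,Ganguli}, or restricted the family of encoders \cite{Yaeli,Susemihl,Mosheiff}. The usual restriction is \emph{uniform coding}, in which the total firing rate does not depend on the state. With Gaussian sensors and linear dynamics it gives a finite-dimensional filter \cite{Rhodes}. Harel, Meir and Opper \cite{HMO} removed this restriction by means of an approximate filter. They showed that a non-uniform population conveys substantial information between spikes, and they optimized a parametric family of such populations numerically. Their work raises a basic question: is uniform coding only a convenience, or is it the best use of a given number of spikes?

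Related questions are studied in remote estimation. A sampler that remembers its last transmission can make silence very informative \cite{Astrom}, and the best such sampler for a scalar Wiener process is known \cite{Sun,Guo}. Randomized triggers without memory have been analyzed within a family chosen to keep the posterior Gaussian \cite{Han}. The bounds for samplers with memory also apply to spiking sensors, but they do not match what a population with preset tuning can achieve. We know of no earlier lower bound for a diffusing state that is sharp over all preset tuning functions under a spike budget.

Our approach does not approximate the posterior. We express the error through the probability of silence and the conditional mean given silence. We then construct an explicit potential function of these two quantities that satisfies a pointwise differential inequality, whatever the tuning functions. This strategy follows Burkholder's method for martingale inequalities \cite{Burkholder}. The potential uses a minimization of Hopf--Lax type \cite{Evans}, and we add a divergence term as in the translation method for composites \cite{Milton}.

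We call $\mathrm{tr}\,a/\|a\|$ the \emph{effective dimension} of a diffusion with noise covariance $a$. It equals the dimension when the noise is isotropic. Our contributions concern non-adaptive Poisson populations whose only cost is their mean spike rate:
\emph{(i)} For a Brownian state of effective dimension at least seven, we determine the optimal long-run error exactly, with a finite-time bound, and show that uniform coding is optimal.
\emph{(ii)} For smooth, uniformly elliptic stationary diffusions satisfying the same condition, we find the exact high-rate error and an asymptotically optimal population.
\emph{(iii)} For an isotropic Brownian state in any dimension, we compute the second-order gain and loss caused by a sinusoidal modulation of the total rate.

\section{Problem Formulation}

\subsection{Heuristic formulation}

Suppose that a Brownian state is observed by a uniform population of very narrow sensors, with total rate $r$. Each spike reveals the state, and the last spike has mean age $1/r$. The error is therefore $\mathrm{tr}\,a/r$.

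Now redistribute the sensors, keeping the mean rate fixed. Long silences become more likely, which increases the error. However, a long silence now indicates that the state lies where the sensors are sparse, which decreases the error. The second effect involves the full non-Gaussian posterior, and it can nearly cancel the first (Section \ref{sec:example}). We must compare the two for every redistribution, including those with silent regions and with arbitrarily high rates.

\subsection{Rigorous formulation}

The state $X_t\in\mathbb R^n$ obeys
\begin{equation}
dX_t=A(X_t)\,dt+D(X_t)\,dW_t,\qquad \E|X_0|^2<\infty, \label{sde}
\end{equation}
where $W$ is an $n$-dimensional Wiener process. Throughout, $A$ and $D$ are smooth, their derivatives of each positive order are bounded, and $D$ and $D^{-1}$ are bounded. We write $\mathcal L$ for the generator.

For matrices, $|B|$ is the Frobenius norm, $\|B\|$ is the operator norm, and $B:B'=\mathrm{tr}(BB'^T)$. Gradients of scalar functions are row vectors. Since $a=DD^T$, the condition on the effective dimension reads
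\begin{equation}
|D(x)|^2\ge7\|D(x)\|^2\qquad\text{for all }x. \label{dim}
\end{equation}

As in \cite{HMO}, a \emph{population} consists of a $\sigma$-finite measure $f$ on a standard Borel mark space $\mathbf Y$ and measurable tuning functions $\lambda_t(x;y)\ge0$. Given the path of $X$, the spikes form a Poisson process $N$ with intensity $\lambda_t(X_t;y)f(dy)dt$. The tuning functions may vary in time, but they are deterministic, so they do not depend on past spikes. The \emph{total rate} is
\[
\Lambda_t(x)=\int_{\mathbf Y}\lambda_t(x;y)f(dy).
\]
We assume that the expected spike count $\E N_T=\E\int_0^T\Lambda_s(X_s)ds$ is finite.

\subsection{Encoding and decoding}

Let $\mathcal N_T$ be the $\sigma$-algebra generated by the marked spikes up to time $T$. The Mean Square Error (MSE) of the optimal decoder is
\[
M_T=\E\big|X_T-\E[X_T|\mathcal N_T]\big|^2 .
\]
The encoding problem is to minimize it over all populations with a given spike budget. The number and the widths of the sensors are unrestricted.

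\begin{theorem}\label{thm:bm}
Let $X_t=x_0+DW_t$, where $x_0$ is deterministic and $D$ is constant and satisfies \eqref{dim}.

(a) For all $r,L>0$, every population with $\E N_L\le rL$ satisfies
\[
\frac1L\int_0^LM_T\,dT\ \ge\ \frac{|D|^2}{r}\Big(1-\frac5{\sqrt{rL}}\Big).
\]
The uniform population of Gaussian sensors of width $\sigma$ and total rate $r$ has $M_T\le|D|^2/r+n\sigma^2$ for all $T$.

(b) If the total rate is time-invariant, smooth, lattice-periodic and non-constant, with spatial mean $r$, then $\liminf_{T\to\infty}M_T>|D|^2/r$.
\end{theorem}

If $X$ is stationary and the population is time-invariant, then $M_T$ decreases to a steady-state value $M_\infty$.

\begin{theorem}\label{thm:stat}
Let $X$ be a stationary solution of \eqref{sde} with marginal law $\pi$, and assume \eqref{dim}. Let $M^*(r)$ be the infimum of $M_\infty$ over all time-invariant populations with $\int\Lambda\,d\pi\le r$. Then
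\[
\lim_{r\to\infty}rM^*(r)=\Big(\int|D(x)|\,\pi(dx)\Big)^2 .
\]
The limit is attained by Gaussian sensors of width $1/r$ whose preferred stimuli $\theta$ have density proportional to $|D(\theta)|$.
\end{theorem}

Thus, to leading order, the total rate should follow the local noise amplitude. For constant $D$, uniform coding is asymptotically optimal whatever the drift and the prior.

\subsection{Special cases}

\subsubsection{Gaussian sensors}

Here the mark is a preferred stimulus $\theta\in\mathbb R^n$, and $\lambda(x;\theta)=h\exp(-|x-\theta|^2/2\sigma^2)$. The population is \emph{uniform} if $f(d\theta)=d\theta$.

\subsubsection{The ideal population}

The \emph{ideal population} with total rate $\Lambda$ marks a spike at time $s$ by the exact value $X_s$. We denote its error by $M_T[\Lambda]$.

\begin{lemma}\label{lem:red}
Every population with total rate $\Lambda$ has $M_T\ge M_T[\Lambda]$. If $\E\int_0^T|\Lambda^j_s-\Lambda_s|(X_s)\,ds\to0$, then $\limsup_jM_T[\Lambda^j]\le M_T[\Lambda]$.
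\end{lemma}

\begin{proof}
The original marks can be simulated from the ideal ones by sampling from $\lambda_s(X_s;y)f(dy)/\Lambda_s(X_s)$. This proves the first claim. For the second, generate all the ideal spike trains by thinning one Poisson process. The trains for $\Lambda^j$ and $\Lambda$ then agree on $[0,T]$ with probability tending to one. Hence the error of any fixed bounded estimator converges. Bounded estimators come arbitrarily close to $M_T[\Lambda]$.
\end{proof}

We call $\Lambda$ \emph{regular} if it is smooth and bounded, with bounded derivatives. Regular rates are dense in the sense of Lemma \ref{lem:red}. It therefore suffices to prove the lower bounds for ideal populations with regular rates.

\section{A Lower Bound on the Filtering Error}

\subsection{Exact error equations}

Fix a regular $\Lambda$ and an estimation time $T$. In this section $t=T-s$ denotes time measured backwards from $T$, and $\Lambda$ stands for $\Lambda_{T-t}(x)$. Put $\mathcal Z_s=\exp(-\int_s^T\Lambda_{s'}(X_{s'})ds')$ and
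\begin{align*}
u(t,x)&=\E[\mathcal Z_s\,|\,X_s=x],\\
\mu(t,x)&=\E[X_T\mathcal Z_s\,|\,X_s=x]/u(t,x),\\
V(t,x)&=\E\big[\,|X_T-\mu(t,x)|^2\mathcal Z_s\,\big|\,X_s=x\big].
\end{align*}
Thus $u$ is the probability of silence, and $\mu$ is the mean of $X_T$ given silence. The functions $u$, $u\mu$ and $V+u|\mu|^2$ are classical solutions of the Feynman--Kac equation $(\partial_t-\mathcal L+\Lambda)(\cdot)=0$ \cite{Krylov}. The product rule gives
\begin{align}
(\partial_t-\mathcal L)\mu&=\nabla\mu\,DD^T(\nabla\log u)^T, \label{mu}\\
(\partial_t-\mathcal L+\Lambda)V&=u\,|\nabla\mu\,D|^2. \label{V}
\end{align}

\begin{lemma}\label{lem:err}
$\displaystyle M_T[\Lambda]\ge\int_0^T\E\big[(u\,|\nabla\mu\,D|^2)(t,X_{T-t})\big]\,dt$.
\end{lemma}

\begin{proof}
Decompose the error of an estimator according to the time $s$ of the last spike. Conditionally on $X$, this time has density $\Lambda_s(X_s)\mathcal Z_s$, and there is no spike with probability $\mathcal Z_0$. When the last spike is at $s$, the estimate depends only on the data up to and including $s$. By the Markov property, its best value is $\mu(T-s,X_s)$. Hence
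\begin{equation}
M_T[\Lambda]\ge\E V(T,X_0)+\E\int_0^T\Lambda_s(X_s)V(T-s,X_s)\,ds, \label{last}
\end{equation}
with equality if $X_0$ is deterministic. By \eqref{V}, the process $V(T-s,X_s)$ has drift $\Lambda V-u|\nabla\mu\,D|^2$. Apply It\^o's formula up to localizing times and drop the terminal term, which is nonnegative. This shows that the right side of \eqref{last} is at least the stated integral.
\end{proof}

Fix a reference rate $\rho>0$ and a reference noise level $\nu>0$. Define the dimensionless quantities
\[
w=\frac{e^{-\rho t}}u,\qquad g=\sqrt{\frac\rho\nu}\,(\mu-x),\qquad \hat D=\frac D{\sqrt\nu},
\]
and the operators
\[
\partial\phi=\rho^{-1/2}\,\nabla\phi\,D,\qquad \mathcal H=\rho^{-1}(\partial_t-\mathcal L).
\]
Always $w\ge e^{-\rho t}$, and $(w,g)=(1,0)$ at $t=0$. For a Brownian state with $\Lambda\equiv\rho$, we have $(w,g)=(1,0)$ at all times. With $G=\hat D+\partial g$, the equations above become
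\begin{gather}
u\,|\nabla\mu\,D|^2=\nu e^{-\rho t}\,\frac{|G|^2}w, \label{dens}\\
\mathcal Hw=\Big(\frac\Lambda\rho-1\Big)w-\frac{|\partial w|^2}w,\qquad
\mathcal Hg=-\frac{G(\partial w)^T}w+\frac A{\sqrt{\rho\nu}}. \label{wg}
\end{gather}

\subsection{The potential}

For $w>0$ and $g\in\mathbb R^n$, define
\begin{equation}
\beta(w,g)=2-\min_{v\ge\sqrt w}\Big\{2\log v+\frac{|g|^2}{v^2+v-w}\Big\}. \label{beta}
\end{equation}
For small $g$ this equals $2-\log w-|g|^2/\sqrt w$. The logarithm accounts for the spike budget, as in Jensen's inequality for the probability of silence. The quadratic term accounts for the shift of the estimate during silence. The minimization replaces this term by a logarithmic one when the shift is large.

Let $v$ denote the minimizer, and put
\begin{gather*}
\delta=v^2+v-w\ge v,\qquad \gamma=g/\delta,\qquad \chi=|\gamma|^2,\\
\chi_0=\frac2{v(2v+1)},\qquad k=\frac1{v^2}\Big(1-\frac\chi{\chi_0}\Big)=\frac1{v^2}-\frac{2v+1}{2v}\chi .
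\end{gather*}

\begin{lemma}\label{lem:beta}
The minimizer is unique and locally Lipschitz in $(w,g)$. We have $\chi\le\chi_0$ and $k(v^2-w)=0$. The function $\beta$ is $C^1$, with
\[
\beta_g=-2\gamma,\qquad \beta_w=-(\chi+k),\qquad w(\chi+k)\le1 .
\]
Moreover $\beta(1,0)=2$ and
\begin{equation}
1-\log(w+|g|^2)\le\beta\le2-\log w. \label{bbound}
\end{equation}
\end{lemma}

\begin{proof}
The derivative in $v$ of the expression in braces is $2/v-(2v+1)\chi$. It has the sign of $\chi_0\delta^2-|g|^2$. The logarithmic derivative of $\chi_0\delta^2$ is
\[
\frac{2(2v+1)}\delta-\frac{4v+1}{v(2v+1)} .
\]
This is positive, because the first fraction exceeds $2/v$ and the second is below $2/v$. Also $\chi_0\delta^2\to\infty$ as $v\to\infty$. So either $v=\sqrt w$ and $\chi\le\chi_0$, or $v$ is the unique root of $\chi=\chi_0$. The implicit function theorem gives the Lipschitz property.

In the first case we differentiate $2-\log w-|g|^2/\sqrt w$. In the second we differentiate \eqref{beta} at fixed $v$ and use $k=0$. Both give the stated gradient, and $\chi+k=v^{-2}-\chi/(2v)\le1/w$. The upper bound in \eqref{bbound} is immediate. The lower bound follows by inserting $v^2=w+|g|^2$ in \eqref{beta}.
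\end{proof}

\subsection{Two scalar inequalities}

The divergence term in our bound is built from the continuous function
\[
e(v)=\begin{cases}1/v,&0<v\le1,\\ (14-v)/(13v),&1\le v\le13,\\ 1/v^2,&v\ge13.\end{cases}
\]
Put $\kappa=-v^2e'(v)$, using right derivatives. On the three pieces, $\kappa$ equals $1$, $14/13$ and $2/v$. Put also $F=v(v+1)e(v)-1$. On the three pieces, $F$ equals $v$, $(1+13v-v^2)/13$ and $1/v$, so $0<F\le v$. Finally define
\begin{align*}
P&=v(v+1)e(v)^2-\frac{F^2}v=\frac1{v^2}-(v+1)v^2\Big(e(v)-\frac1{v^2}\Big)^2,\\
S&=P+2\log v-1,\\
c&=\frac{4v^2+3v+1}{2(v+1)(2v+1)}=\frac12+\frac{v^2}{(v+1)(2v+1)} .
\end{align*}
The next lemma is the source of the number seven.

\begin{lemma}\label{lem:scalar}
For all $v>0$ we have $S\ge0$, with equality only at $v=1$, and
\begin{equation}
7cv\,\big[1+(2v+1)S\big]>(v+1)^2\kappa^2. \label{seven}
\end{equation}
\end{lemma}

\begin{proof}
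\emph{The case $v<1$.} Here $S=1/v-v+2\log v$, so $S'=-(1-v)^2/v^2$. The function $(1-v)^3/(3v)$ has derivative $-(1-v)^2(1+2v)/(3v^2)$, and both functions vanish at $1$. Hence $S\ge(1-v)^3/(3v)$.

Insert this bound in \eqref{seven} and multiply by $6(v+1)(2v+1)$. The difference of the two sides is then at least
\begin{align*}
&7(4v^2+3v+1)\big[3v+(2v+1)(1-v)^3\big]-6(v+1)^3(2v+1)\\
&\qquad=1+5v-5v^2-14v^3-5v^4+98v^5-56v^6\\
&\qquad\ge1-14v^3-5v^4+42v^5 .
\end{align*}
The arithmetic--geometric mean inequality gives $14v^3\le33.6v^5+0.7$ and $5v^4\le8v^5+1/16$. The last line is therefore positive.

\emph{The case $v\ge1$.} Put $\tau=1-1/v$ and $p(v)=(v+1)(1-v/13)_+^2$. Then
\[
S=\tau^2-2\tau-2\log(1-\tau)-\tau^2p
\ \ge\ \tau^2\Big(2+\frac{2\tau}3+\frac{\tau^2}2-p\Big)
\ \ge\ \tau^2\Big(\frac{53}{18}-p-\frac1v\Big).
\]
The last step uses $(\tau-1/3)^2\ge0$.

We claim that $p+1/v\le2.8$. On $[1,13]$ we have $p'=(3v-11)(v-13)/169$, so $p\le p(11/3)<2.41$. This proves the claim for $v\ge2.6$. On $[1,2.6]$ the function $p$ is concave, and its tangent at $7/4$ gives $p\le1.39+0.39v$. The convex function $1.39+0.39v+1/v$ is below $2.8$ at both endpoints, which completes the claim.

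It follows that $S\ge\tau^2/8$, and hence
\[
v\,[1+(2v+1)S]\ge v+\frac{(v-1)^2}4=\frac{(v+1)^2}4 .
\]
Since $c\ge2/3$ and $\kappa^2\le(14/13)^2<7/6$, we obtain \eqref{seven}.
\end{proof}

\subsection{The differential inequality}

Let $Q=F(v)\gamma$. From now on $\beta$, $v$, $\gamma$ and $Q$ are evaluated at $(w(t,x),g(t,x))$. Since $\chi\le\chi_0$, $F\le v$ and $v\ge e^{-\rho t/2}$, we have
\begin{equation}
|Q|\le1,\qquad |\gamma|\le2e^{\rho t/4},\qquad \beta\le2+\rho t. \label{apriori}
\end{equation}

\begin{proposition}\label{prop:key}
Assume \eqref{dim}, and let $\Lambda$ be regular. For every $t$ and almost every $x$,
\begin{equation}
\frac{|G|^2}w+\frac\Lambda\rho+(\mathcal H-1)\beta\ \ge\ \Sigma+2\hat D:\partial Q-\frac{2\gamma\cdot A}{\sqrt{\rho\nu}}-C\,\big||\hat D|^2-1\big|\,e^{\rho t/2}. \label{key}
\end{equation}
Here $C$ is an absolute constant, and $\Sigma=\Sigma(w,g)$ is nonnegative and vanishes only at $(1,0)$.
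\end{proposition}

\begin{proof}
By Lemma \ref{lem:beta}, the gradient of $\beta$ is locally Lipschitz. Thus, almost everywhere,
\[
\mathcal H\beta=\beta_w\mathcal Hw+\beta_g\cdot\mathcal Hg-\tfrac12\,\partial\beta_w:\partial w-\tfrac12\,\partial\beta_g:\partial g .
\]
Let $\mathcal I$ be the left side of \eqref{key} plus $2\gamma\cdot A/\sqrt{\rho\nu}$. Substitute \eqref{wg}. The coefficient of $\Lambda/\rho$ is $1-w(\chi+k)\ge0$, so we may drop that term. This leaves
\begin{equation}
\mathcal I\ge\frac{|G+\gamma\,\partial w|^2}w+\frac{k|\partial w|^2}w+\tfrac12\,\partial(\chi+k):\partial w+\partial\gamma:\partial g+(\chi+k)w-\beta. \label{I1}
\end{equation}

\emph{Step 1: eliminating $\partial w$.} Since $g=\delta\gamma$,
\[
\partial g=\delta\,\partial\gamma+\gamma\big((2v+1)\partial v-\partial w\big).
\]
On the set $\{v^2=w\}$ we have $\partial w=2v\,\partial v$ almost everywhere. On its complement, which is open, $k$ vanishes. Therefore, almost everywhere,
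\[
\frac{k|\partial w|^2}w=4k|\partial v|^2,\qquad \tfrac12\,\partial k:\partial w=v\,\partial k:\partial v .
\]
Differentiating the definition of $k$ gives
\[
\partial k=\Big(\frac\chi{2v^2}-\frac2{v^3}\Big)\partial v-\frac{2v+1}{2v}\,\partial\chi .
\]
We use these identities together with $\partial\chi=2\gamma^T\partial\gamma$. The terms containing $\partial\chi$ cancel, and we get
\[
\tfrac12\,\partial(\chi+k):\partial w+\partial\gamma:\partial g=\delta|\partial\gamma|^2+\Big(\frac\chi{2v}-\frac2{v^2}\Big)|\partial v|^2 .
\]
Also $kw=kv^2$ and $\beta=2-2\log v-\delta\chi$, so
\[
(\chi+k)w-\beta=2\log v-1+\frac{v\chi}2=:J .
\]
Inequality \eqref{I1} becomes
\begin{equation}
\mathcal I\ge\frac{|Y|^2}w+\delta|\partial\gamma|^2+\Big(\frac2{v^2}-\frac{8v+3}{2v}\chi\Big)|\partial v|^2+J, \label{I2}
\end{equation}
where $Y=\hat D+(2v+1)\gamma\,\partial v+\delta\,\partial\gamma$.

\emph{Step 2: eliminating $\partial\gamma$.} We subtract
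\[
2\hat D:\partial Q=2F\,\hat D:\partial\gamma+2F'\,\gamma^T\hat D(\partial v)^T
\]
from \eqref{I2}. Put $Y'=F\hat D-\delta\,\partial\gamma$. By the Cauchy--Schwarz inequality, and since $w+\delta=v(v+1)$ and $\delta\ge v$,
\begin{align*}
\frac{|Y|^2}w+\delta|\partial\gamma|^2-2F\,\hat D:\partial\gamma
&=\frac{|Y|^2}w+\frac{|Y'|^2}\delta-\frac{F^2|\hat D|^2}\delta\\
&\ge\frac{\big|(1+F)\hat D+(2v+1)\gamma\,\partial v\big|^2}{v(v+1)}-\frac{F^2|\hat D|^2}v .
\end{align*}
Expand the square and use $(2v+1)e(v)-F'=(v+1)\kappa/v$. The result is
\begin{multline*}
\mathcal I-2\hat D:\partial Q\ge P|\hat D|^2+J+\frac{2(v+1)\kappa}v\,\gamma^T\hat D(\partial v)^T\\
+\Big(\frac2{v^2}-\frac{(3v+1)\chi}{2v(v+1)}\Big)|\partial v|^2 .
\end{multline*}

\emph{Step 3: eliminating $\partial v$.} Because $\chi\le\chi_0$, the last coefficient is at least $2c/v^2$. By \eqref{dim}, $|\gamma^T\hat D|^2\le\chi|\hat D|^2/7$. This is the only use of the dimension assumption. Minimizing over $\partial v$ gives
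\[
\mathcal I-2\hat D:\partial Q\ge B|\hat D|^2+J,\qquad B=P-\frac{(v+1)^2\kappa^2}{14c}\,\chi .
\]
Define
\[
\Sigma=B+J=S+\Big(\frac v2-\frac{(v+1)^2\kappa^2}{14c}\Big)\chi .
\]
This expression is affine in $\chi$. It equals $S$ at $\chi=0$, and \eqref{seven} says exactly that it is positive at $\chi=\chi_0$. Hence $\Sigma\ge0$. Equality requires $\chi=0$ and $v=1$, that is, $(w,g)=(1,0)$.

It remains to bound $(|\hat D|^2-1)B$. For $v\le1$ we have $P=1+1/v-v$ and $\chi\le2/v$. For $v\ge1$ the quantities $P$, $(v+1)\kappa$ and $\chi$ are bounded. Since $c\ge1/2$, we conclude that $|B|\le C\max(1,1/v)\le Ce^{\rho t/2}$.
\end{proof}

\section{Encoding}

We now integrate \eqref{key} against $\rho e^{-\rho t}dt$ and the law of the state. The three terms on its left yield the error, the spike budget and the constant $-\beta(1,0)=-2$. The term containing $\partial Q$ is small because $Q$ is bounded.

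\subsection{Brownian state}

\begin{proof}[Proof of Theorem \ref{thm:bm}]
Let $\Lambda$ be regular, and take $\rho=r$ and $\nu=|D|^2$. The last two terms of \eqref{key} vanish. On $[0,T]\times\mathbb R^n$, the functions $w$, $1/w$ and $g$ are bounded with bounded derivatives. So $\beta$ has bounded weak second derivatives in $x$, and $Q$ is Lipschitz in $x$. Since $X_s$ has a Gaussian density for $s>0$,
\[
\int_0^Tre^{-rt}\,\E\big[(\mathcal H-1)\beta\,(t,X_{T-t})\big]dt=e^{-rT}\beta(T,x_0)-2\le(2+rT)e^{-rT}-2 .
\]
Gaussian integration by parts and \eqref{apriori} give
\[
\big|\E[\hat D:\partial Q(t,X_s)]\big|=\frac{\big|\E[Q(t,X_s)^T\hat DW_s]\big|}{s\sqrt r}\le\frac1{\sqrt{rs}} .
\]
Combining these with Lemma \ref{lem:err}, \eqref{dens} and \eqref{key}, we obtain
\begin{multline}
\frac r\nu M_T[\Lambda]+\int_0^Te^{-r(T-s)}\,\E\Lambda_s(X_s)\,ds\ \ge\ 2-(2+rT)e^{-rT}\\
-2\int_0^T\frac{re^{-r(T-s)}}{\sqrt{rs}}\,ds+\int_0^Tre^{-rt}\,\E\Sigma(t,X_{T-t})\,dt. \label{bm}
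\end{multline}
Drop the last term and average over $T\in[0,L]$. This gives
\[
\frac r{\nu L}\int_0^LM_T[\Lambda]\,dT+\frac{\E N_L}{rL}\ge2-\frac3{rL}-\frac4{\sqrt{rL}} .
\]
By Lemma \ref{lem:red} and the reverse Fatou lemma, which applies because $M_T\le\nu T$, the same inequality holds for every population. The lower bound in (a) follows when $rL\ge9$, and it is trivial otherwise.

For the uniform Gaussian population, the spike times form a Poisson process of rate $r$ independent of $X$. Each mark equals the current state plus independent $\mathcal N(0,\sigma^2I)$ noise. Estimate $X_T$ by the last mark, or by $x_0$ if there has been no spike. The error is at most $\nu/r+n\sigma^2$.

For (b), the functions $w$ and $g$ are periodic in $x$ and do not depend on $T$. Let $\langle\cdot\rangle$ denote the average over a period cell. Modulo the lattice, $X_s$ converges to the uniform law in total variation. Letting $T\to\infty$ in \eqref{bm} and using Fatou's lemma gives
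\[
\liminf_{T\to\infty}\frac r\nu M_T\ge1+\int_0^\infty re^{-rt}\langle\Sigma\rangle\,dt .
\]
If the integral vanishes, then $w\equiv1$. In that case $u=e^{-rt}$, and the equation for $u$ forces $\Lambda\equiv r$.
\end{proof}

The exclusion of adaptation matters. For $D=I$, consider a sampler that reports the state whenever it has moved a distance $\ell$ from the last report. Its rate is $r=n/\ell^2$, and its long-run error is $n\ell^2/(2(n+2))$; see \cite{Astrom} for $n=1$. By Theorem \ref{thm:bm}, for $n\ge7$ the best non-adaptive Poisson population is worse by exactly the factor $2(n+2)/n$.

\subsection{Stationary state}

\begin{proof}[Proof of Theorem \ref{thm:stat}]
Put $Z=\int|D|\,d\pi$. By ellipticity, $\pi$ has a smooth positive density, also denoted by $\pi$. Stationarity and \eqref{sde} give $\E|X_t-X_0|^2=O(t)$ for all $t>0$.

\emph{Lower bound.} Fix a small $\eta>0$. Choose finitely many smooth, compactly supported functions $\varphi_i\ge0$ such that
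\[
\sum_i\varphi_i\le1,\qquad \sum_i\int\varphi_i|D|\,d\pi\ge(1-\eta)Z .
\]
Let $\nu_i$ be the maximum of $|D|^2$ on the support of $\varphi_i$. We take the supports so small that $|D|^2\ge(1-\eta)\nu_i$ on them.

Let $\Lambda$ be regular and time-invariant, with $\bar\Lambda=\int\Lambda\,d\pi\le2r$. By Lemma \ref{lem:err},
\[
M_\infty[\Lambda]\ge\sum_iM^i,\qquad M^i=\int_0^\infty\!\!\int\varphi_i\,u\,|\nabla\mu\,D|^2\,d\pi\,dt .
\]
For each $i$, apply \eqref{key} with $\nu=\nu_i$ and $\rho=r\sqrt{\nu_i}/Z$, and integrate against $\rho e^{-\rho t}\varphi_i\,d\pi\,dt$. In what follows, the constants in $O(\cdot)$ may depend on $A$, $D$, $\pi$ and $\varphi_i$, but not on $\Lambda$ or $r$.

Consider first the right side. The term containing $\partial Q$ contributes $O(r^{-1/2})$, by integration by parts and $|Q|\le1$. The drift term contributes $O(r^{-1/2})$ by \eqref{apriori}. The last term contributes at least $-2C\eta\int\varphi_i\,d\pi$.

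On the left side, the integral of $(\mathcal H-1)\beta$ up to time $T$ equals
\[
\Big[e^{-\rho t}\int\varphi_i\beta\,d\pi\Big]_0^T-\int_0^Te^{-\rho t}\int\beta\,\mathcal L^*(\varphi_i\pi)\,dx\,dt .
\]
By \eqref{apriori}, the upper limit of the first term as $T\to\infty$ is at most $-2\int\varphi_i\,d\pi$. To bound the second, note that
\[
w+|g|^2\le\frac1u\Big(1+\frac\rho\nu\,\E_x|X_t-x|^2\Big).
\]
Together with \eqref{bbound}, this gives
\[
|\beta|\le2+\rho t-\log u+\frac\rho\nu\,\E_x|X_t-x|^2 .
\]
By Jensen's inequality, $-\int\log u\,d\pi\le\bar\Lambda t$. Hence $\int|\beta|\,d\pi=O(1+\rho t)$. Since $\mathcal L^*(\varphi_i\pi)/\pi$ is bounded, the second term is $O(1/r)$.

We have shown that
\[
\frac\rho{\nu_i}M^i+\frac1\rho\int\varphi_i\Lambda\,d\pi\ge2(1-C\eta)\int\varphi_i\,d\pi-O(r^{-1/2}).
\]
Multiply by $Z\sqrt{\nu_i}$ and sum over $i$ to get
\[
rM_\infty[\Lambda]+Z^2\,\frac{\bar\Lambda}r\ge2(1-C\eta)(1-\eta)Z^2-O(r^{-1/2}).
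\]
This remains true with the larger quantity $M_T[\Lambda]$ in place of $M_\infty[\Lambda]$. In that form, Lemma \ref{lem:red} extends it to every time-invariant population with $\bar\Lambda\le r$. Letting $T\to\infty$, then $r\to\infty$, and then $\eta\to0$ gives $\liminf_{r\to\infty}rM^*(r)\ge Z^2$.

\emph{Upper bound.} The function $\varrho=|D|/Z$ is Lipschitz, bounded and bounded away from zero. Take Gaussian sensors of width $1/r$ with $f(d\theta)=\varrho(\theta)d\theta$, and choose their height so that $\bar\Lambda=r$. Then $\Lambda/r\to\varrho$ uniformly. The mark $\theta$ of a spike emitted at $x$ satisfies $\E|\theta-x|^2=O(r^{-2})$, uniformly in $x$.

Estimate the state by the last mark, and write the age of the last spike as $s/r$. This gives
\[
rM_\infty\le\int_0^\infty\E\Big[\frac{\Lambda(X_0)}r\,e^{-\int_0^{s/r}\Lambda(X_t)dt}\;r\,|X_{s/r}-\theta|^2\Big]ds,
\]
where $\theta$ is the mark of a spike emitted at $X_0$. For fixed $s$, the vector $\sqrt r\,\big(X_{s/r}-\theta-D(X_0)W_{s/r}\big)$ tends to zero in $L^2$. The integrand is at most a constant times $(1+s)e^{-c_0s}$ for some $c_0>0$. By dominated convergence, the right side tends to
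\[
\int_0^\infty\!\!\int\varrho\,e^{-\varrho s}\,s\,|D|^2\,d\pi\,ds=\int\frac{|D|^2}\varrho\,d\pi=Z^2 .\qedhere
\]
\end{proof}

\subsection{Encoding example}\label{sec:example}

The following computation holds in every dimension. It separates the loss caused by longer silences from the gain caused by informative silences.

\begin{proposition}\label{prop:pert}
Let $X=W$ in $\mathbb R^n$, with $n\ge1$. Let $\Lambda(x)=1+\epsilon\cos(\omega\cdot x)$ for a fixed $\omega\ne0$, and put $q=|\omega|^2/2$. As $\epsilon\to0$,
\[
\lim_{T\to\infty}M_T[\Lambda]=n+\frac{\epsilon^2}{2(1+q)}\big(n-R(q)\big)+O(|\epsilon|^3),
\]
where
\[
R(q)=\frac{4q(4q+3)}{(2q+1)^3(q+1)}<1 .
\]
\end{proposition}

\begin{proof}
Equality holds in \eqref{last}, so the limit is $\int_0^\infty\langle\Lambda V\rangle dt$. By \eqref{V}, this equals $\int_0^\infty\langle u|\nabla\mu|^2\rangle dt$. Put
\[
b_0(t)=\int_0^te^{-qs}ds,\qquad b_1(t)=\int_0^tse^{-qs}ds .
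\]
Expanding the exponential in the definitions of $u$ and $\mu$ gives
\begin{align*}
e^tu&=1-\epsilon b_0\cos(\omega\cdot x)+O(\epsilon^2),\\
e^t\langle u\rangle&=1+\tfrac12\epsilon^2(tb_0-b_1)+O(|\epsilon|^3),\\
\mu&=x+\epsilon b_1\,\omega\sin(\omega\cdot x)+O(\epsilon^2).
\end{align*}
For small $\epsilon$, the constants in these remainders and in their spatial derivatives are bounded by a polynomial in $t$ times $e^{O(|\epsilon|)t}$. We may therefore integrate the expansions against $e^{-t}$. Since $\langle\nabla\mu\rangle=I$ and $b_0-qb_1=b_1'$,
\[
\langle u|\nabla\mu|^2\rangle=n\langle u\rangle-2q\epsilon^2e^{-t}b_1b_1'+O(|\epsilon|^3).
\]
The expansion now follows from
\[
\int_0^\infty e^{-t}(tb_0-b_1)\,dt=\frac1{1+q},\qquad
\int_0^\infty e^{-t}b_1b_1'\,dt=\frac{4q+3}{(2q+1)^3(q+1)^2}.
\]
Finally, $R(q)<1$ is equivalent to $8q^4+20q^3+2q^2-5q+1>0$. This holds because $20q^3+1\ge3\cdot5^{1/3}q>5q$.
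\end{proof}

The loss is incurred in all $n$ coordinates, whereas silence shifts the estimate in only one direction. This explains why dimension favors uniform coding. In one dimension the margin is small: $R(1/4)=128/135$, so silence recovers almost $95\%$ of the loss.

\section{Conclusions}

For a Brownian state of effective dimension at least seven, no non-adaptive Poisson population has a lower long-run MSE than narrow uniform coding at the same mean spike rate. Non-uniform populations do gain information from silence, but the gain does not cover the cost of their longer silent intervals. For stationary diffusions satisfying the same condition, the optimal error at high rates is obtained with a total rate proportional to the local noise amplitude. In these regimes, a leading-order advantage from informative silence must come from something outside our model, such as adaptation, non-Poisson spiking, or limits on the number and width of the sensors.

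We do not claim that seven is the true threshold. Proposition \ref{prop:pert} excludes only small sinusoidal modulations. Whether a strongly non-uniform population can do better in dimensions one to six remains open.

\end{document}
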